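# Evaluating All Kernels Is No Substitute for Updating Them: Lower Bounds for Online Federated Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated multi-kernel learning algorithm of Ghari and Shen, each of $K$ clients evaluates all $N$ kernels on each of its $T$ samples but updates only $M$ of them. The regret bound pays a factor $\sqrt{N/M}$ for this. Known lower bounds do not explain the factor, because they hide the losses of the models that are not updated. The present paper shows that revealing these losses, or any other few-bit statistic of each kernel, does not remove it. If each prediction uses one kernel, the minimax regret is $K\sqrt T+\min\{\sqrt{NKT/M},(KT)^{3/4}\}$ up to logarithmic factors. If predictions may combine all kernels in any way, the regret over long horizons is still at least $N^{1/4}\sqrt{KT/M}$ up to logarithmic factors, even on i.i.d. data. The proof constructs useful and useless kernels that cannot be told apart without nearly enough updates to train them.

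## 1 Introduction

Online multi-kernel learning (MKL) competes with the best function in any of $N$ reproducing kernel Hilbert spaces (RKHSs). Random features [1] give each kernel a model of fixed size [2], so that a server can train the models on data streams held by $K$ clients [3]. Since sending an update for every kernel is expensive, the POF-MKL algorithm of Ghari and Shen [4] sends only $M$ updates per sample. Its regret after $T$ time instants is $O(K\sqrt{NT/M}+K\sqrt{T\ln N})$. There are three reasons to suspect that the factor $\sqrt{N/M}$ is avoidable.

**Free Evaluation:** Clients see the losses of all $N$ kernels. With such feedback, choosing among fixed models costs only $\sqrt{\ln N}$.

**Adaptive Allocation:** The losses can steer updates toward promising kernels. POF-MKL has such a mechanism, although its bound is best for uniform sampling.

**Combining Kernels:** Many poorly trained kernels may together predict as well as the best one.

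Existing lower bounds leave these possibilities open. Bounds of order $\sqrt{NT/M}$ for limited advice [5], decentralized model selection [6] and self-learning experts [7] assume that only a few losses are observed per round. Shamir's bound [8] allows arbitrary $B$-bit feedback, but its factor $\sqrt{N/B}$ disappears at one bit per kernel.

The present paper proves lower bounds that allow all three. Its contributions are as follows.

**c1.** Any algorithm whose predictions each use at most $q$ kernels has regret $\tilde\Omega\big(\sqrt{NKT/(M\min\{q,\sqrt N\})}\big)$ on i.i.d. data over long horizons (Theorem 1). This includes $q=N$, where the prediction rule is unrestricted.

**c2.** For $q=1$, the minimax regret is determined up to logarithmic factors for all $K,T,N,M$ (Theorem 2).

**c3.** The main tool is a testing lower bound for linear prediction in dimension about $n$. It withstands nearly $n$ complete samples together with nearly $n^2$ adaptively chosen few-bit statistics of fresh samples (Lemma 5).

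## 2 Problem Statement and Preliminaries

At time $t$, client $k$ receives $x_{k,t}\in\mathbb R^d$, predicts $\hat y_{k,t}$ and observes $y_{k,t}$. Let $\mathbb H_i$ be the RKHS of the kernel $\kappa_i$. The regret of the server is
$$\mathcal R=\mathbb E\Big[\sum_{k,t}\mathcal L(\hat y_{k,t},y_{k,t})-\min_{i\in[N]}\ \inf_{\|f\|_{\mathbb H_i}\le1}\sum_{k,t}\mathcal L(f(x_{k,t}),y_{k,t})\Big].$$

Call $\kappa_i(x,\cdot)$ the *view* that kernel $i$ has of $x$. The view determines the kernel's random features at $x$. Together with the label, it determines every loss and gradient of that kernel's models.

An **$(M,b,q)$-algorithm** keeps a *record*, which all parties can read and which initially contains shared randomness. At each time instant:

1. Using the record, each client chooses sets $\mathcal S,\mathcal Q\subseteq[N]$ with $|\mathcal S|\le M$ and $|\mathcal Q|\le q$.
2. Each client predicts with an arbitrary function of the record and of the views of the kernels in $\mathcal Q$.
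3. The clients then extend the record in turn. Each adds its label and *uploads* the exact views of the kernels in $\mathcal S$. For every $i\in[N]$ it also adds a $b$-bit *report*, which is any randomized function of the record and of the view of kernel $i$.

Nothing else about past samples is retained. Some such restriction is needed, since otherwise each client could train all kernels locally [6].

POF-MKL, with losses stored to $b=O(\log T)$ bits, is an $(M,b,N)$-algorithm. Its reports are the losses, and its kernel weights are functions of the record. Drawing one kernel according to these weights, instead of averaging, gives an $(M,b,1)$-algorithm. The proofs in [4] bound the expected loss of this version and then apply Jensen's inequality.

Throughout, $c,C>0$ are absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices and tensors. Put
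$$R=KT,\qquad \lambda=\ln(3bNR),\qquad \bar q=\min\{q,\sqrt N\}.$$

## 3 Limits of Multi-Kernel Learning with Partial Updates

This section constructs a dictionary with one useful kernel among $N-1$ decoys, and then states the resulting regret bounds.

### 3.1 Construction

Choose a small constant $c_0$, then a large $C_0$, then a large $C_1$, and set
$$h=6\lceil C_1\lambda\rceil,\quad \mu^2=\frac{c_0}{h\bar q},\quad \gamma=\frac{10^4h}{\mu^2},\quad s=\Big\lceil\frac{16RM}{N}\Big\rceil,\quad n=\big\lceil C_0hs+\sqrt R\,(b\gamma h)^{C_0}\big\rceil.\tag{1}$$
Since $\ln n=O(\lambda+\ln h)$, the choice of $C_1$ makes $h/\ln n$ as large a constant as needed.

**The chain.** A hidden vector $u=(u_1,\dots,u_h)$ has $h$ *layers* $u_j\in\mathbb R^n$. Its $h+1$ *links* have parameters
$$w_0=u_1,\qquad w_l=(u_l,u_{l+1})\ \ (0<l<h),\qquad w_h=u_h.$$
Given a hidden sign $\sigma$, their targets are $\tau_0=\mu$, $\tau_h=\sigma\mu$, and $\tau_l=0$ otherwise. A *chain sample* consists of independent vectors $z_0,\dots,z_h$ with densities proportional to $\exp(-\|z_l\|^2/2-\gamma(w_l^\top z_l-\tau_l)^2/2)$. Equivalently,
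$$z_l\sim\mathcal N(m_l,I-a_la_l^\top),\qquad a_l=\frac{\sqrt\gamma\,w_l}{\sqrt{1+\gamma\|w_l\|^2}},\qquad m_l=\frac{\tau_l\gamma w_l}{1+\gamma\|w_l\|^2}.\tag{2}$$

Regard $z_l$ as a vector of $\mathbb R^{hn}$ supported on its layers, and put $\bar z=\sum_lz_l$. Then $u^\top\bar z=\sum_lw_l^\top z_l\approx(1+\sigma)\mu$. Thus the noise nearly cancels along $u$. For a *decoy*, meaning $\sigma=-1$, the signal cancels as well.

**The prior.** Let $\pi$ have density proportional to $e^{-n\|u\|^2/2}\prod_lZ_l^s$, where
$$Z_l=(1+\gamma\|w_l\|^2)^{-1/2}\exp\Big(-\frac{\gamma\tau_l^2}{2(1+\gamma\|w_l\|^2)}\Big)$$
is the normalizing constant of link $l$ relative to the standard Gaussian. This prior does not depend on $\sigma$, and it makes the posterior after $s$ chain samples exactly Gaussian.

Let $r=(\|u_j\|)_j$, let $r^\circ$ be the mode of its law, and let $\mathcal G=\{\|r-r^\circ\|\le n^{-1/4}\}$. Let $\Gamma(r)$ be the covariance of the $h$ coordinates of $\bar z$ along the directions $u_j/r_j$. Put $\Gamma^\circ=\Gamma(r^\circ)$.

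**The data.** The input has $N$ blocks $x^{(i)}\in\mathbb R^{2hn}$, and $\kappa_i(x,x')=\exp(-\|x^{(i)}-x'^{(i)}\|^2/2)$. Each kernel has its own sign $\sigma_i$, an independent hidden vector drawn from $\pi(\cdot\mid\mathcal G)$, and an independent Haar orthogonal matrix $O_i$. A sample is
$$y=\varepsilon\zeta,\qquad x^{(i)}=\frac{O_i(\zeta\bar z^{(i)},P^{(i)})}{\sqrt\Delta},\qquad \Delta=2hn+n\operatorname{tr}\Gamma^\circ,\qquad \varepsilon=\frac{\mu}{\sqrt{eh\Delta}}.\tag{3}$$
Here $\zeta$ is a uniform sign and the chain samples are independent. Each $P^{(i)}$ is a fresh $h\times n$ matrix with independent $\mathcal N(0,\Gamma^\circ)$ columns. This padding keeps a decoy's weak signal hidden even after its covariance has been learned.

### 3.2 Regret Analysis

The following assumptions are normalized counterparts of those in [4].

**(as1)** The loss is convex and 1-Lipschitz in the prediction.

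**(as2)** The data do not depend on the algorithm's actions, and $\|x_{k,t}\|\le1$, $|y_{k,t}|\le1$.

**(as3)** The kernels are continuous and shift-invariant, with $\kappa_i(x,x)=1$.

The main result is proved in Appendices A and B.

**Theorem 1.** *For all positive integers $K,T,b,N$ and $M,q\in[N]$, there is a dictionary satisfying (as3) with the following property. For every $(M,b,q)$-algorithm there is a distribution satisfying (as2) such that, for i.i.d. samples and the absolute loss,*
$$\mathcal R\ \ge\ c\min\Big\{\frac1{\lambda^2}\sqrt{\frac{NKT}{M\bar q}},\ \frac{(KT)^{3/4}}{(b\bar q\lambda)^C}\Big\}.$$

The first term is the smaller one once $KT\ge(N/M)^2(b\bar q\lambda)^{4C}$. For such horizons, beating $\sqrt{NKT/M}$ by a factor $F$ requires $\tilde\Omega(F^2)$ kernels in a prediction, and no prediction rule gains more than $\tilde O(N^{1/4})$. In particular, matching the centralized i.i.d. rate $\tilde O(\sqrt{KT})$ requires $M=\tilde\Omega(\sqrt N)$ updates per sample.

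For $q=1$, both terms are attained up to logarithmic factors. The proof is in Appendix C.

**Theorem 2.** *Under (as1)–(as3), there is an $(M,2,1)$-algorithm with*
$$\mathcal R\le C\Big(K\sqrt{T\ln(2N)}+\min\big\{\sqrt{NKT/M},\,(KT)^{3/4}\big\}\Big).$$
*If $b\ge2$ and $q$ are at most polylogarithmic in $NKT$, this is the minimax regret of $(M,b,q)$-algorithms up to polylogarithmic factors.*

**Comparison with POF-MKL [4].** Consider the quantity that the proofs in [4] bound. Its term $K\sqrt{NT/M}$ can be reduced by a factor $\sqrt K$, as essentially shown in [6], and it can be capped at $(KT)^{3/4}$. Theorem 2 rules out any further polynomial improvement. The averaged prediction of POF-MKL falls under the case $q=N$ of Theorem 1.

These are worst-case statements over dictionaries. If all kernels are Gaussian kernels on the same coordinates, as in the experiments of [4], then one view determines all the others and the construction does not apply.

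**Comparison with budgeted model selection [6, 7].** Li et al. [6] obtain regret $\tilde O(K\sqrt T+\sqrt{NKT})$ with a constant number of kernels per client. Latypov et al. [7] discuss systems that log the loss of every model, but their protocol and lower bound reveal only the losses of the trained models. The upper bound in Theorem 2 uses standard tools. The new part is the lower bound with all losses visible.

**Comparison with estimating learnability [9].** Kong and Valiant bound the number of complete samples needed to estimate the loss of the best linear predictor. Such bounds do not cover reports. Here reports are made on all $R$ samples, which can be far more than learning requires.

**Sources of the techniques.** The chain is inspired by Nesterov's worst-case quadratic [10]. The proof uses Fisher information bounds for short messages [11] and converts them to mutual information through log-Sobolev inequalities [12]. It also uses decay estimates for banded matrices [13] and the hidden-direction calculation of [14].

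## 4 Conclusions

Observing every kernel's loss does not compensate for updating only a few kernels. For kernel selection, the minimax regret is now known up to logarithmic factors. For unrestricted predictions with $K=M=1$ and long horizons, the optimal exponent of $N$ lies between $1/4$ and $1/2$, and this paper does not determine it. Smooth losses, and upload sets chosen after inspecting the current sample, also remain open.

## References

[1] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[2] Y. Shen, T. Chen, G. B. Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. JMLR, 2019.

[3] S. Hong, J. Chae. Communication-efficient randomized algorithm for multi-kernel online federated learning. IEEE TPAMI, 2021.

[4] P. M. Ghari, Y. Shen. Personalized online federated learning with multiple kernels. NeurIPS, 2022. arXiv:2311.05108.

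[5] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[6] J. Li, Z. Wu, Z. Xu, I. King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494.

[7] I. Latypov, A. Suvorikova, A. Kroshnin, A. Gasnikov, Y. Dorn. Managing self-learning experts under per-round budget constraints. arXiv:2510.22654.

[8] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[12] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

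[13] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.

[14] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[17] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[18] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

## Appendix A Proof of Theorem 1

The following standard facts are used [15]. Let $\mathcal N$ be the standard Gaussian measure.

- **Poincaré:** $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|\nabla F\|^2$ under $\mathcal N$.
- **Log-Sobolev:** $\mathrm{KL}(\nu\|\mathcal N)\le\frac12\mathbb E_\nu\|\nabla\ln(d\nu/d\mathcal N)\|^2$. For the uniform law on the unit sphere of $\mathbb R^{n+1}$, the constant is $1/(2n)$.
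- **Talagrand:** $W_2^2(\nu,\mathcal N)\le2\,\mathrm{KL}(\nu\|\mathcal N)$.
- **Hypercontractivity:** $\|F\|_{L^p}\le p^{j/2}\|F\|_{L^2}$ for Gaussian polynomials of degree $j$ and $p\ge2$.

Suppose a report takes the value $o$ with probability $\alpha_o(z)$ on input $z$, and let $\psi_o=\mathbb E\alpha_o$. If $\|F\|_{L^p}\le Bp^{j/2}$ for all $p\ge2$, then
$$|\mathbb E\,\alpha_oF|\le eB\,\psi_o\ln^{j/2}(e^2/\psi_o),\qquad \sum_o\psi_o\ln^j(e^2/\psi_o)\le Cb^j\quad(j\le6).\tag{4}$$
The first bound is Hölder's inequality with $p=\ln(e^2/\psi_o)$. The second holds because the outcomes with $\psi_o<2^{-b}e^{-x}$ have total probability at most $e^{-x}$.

Three lemmas lead to the theorem.

**Lemma 3.** *The mode $r^\circ$ is unique, $\pi(\mathcal G^c)\le h/\sqrt n$, and $r_j\in[1/2,2]$ on $\mathcal G$. If $\sigma_i=+1$, some $f$ with $\|f\|_{\mathbb H_i}\le1$ satisfies $\mathbb E|f(x)-y|\le\varepsilon/8$.*

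*Proof.* The density of $r$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V=\sum_j\big(nr_j^2/2-(n-1)\ln r_j\big)+\mathcal B,\qquad \mathcal B=-s\sum_l\ln Z_l.$$
Since $\gamma\tau_l^2\le10^4h$, differentiation gives $|\partial_j\mathcal B|\le Chs/r_j$ and $|\partial_j\partial_{j'}\mathcal B|\le Chs/(r_jr_{j'})$. The Hessian of $\mathcal B$ is tridiagonal, so (1) gives $\nabla^2\mathcal V\succeq nI$. Stationarity gives $(r_j^\circ)^2\in[0.9,1.1]$. Integration by parts gives
$$n\,\mathbb E\|r-r^\circ\|^2\le\mathbb E\,(r-r^\circ)^\top\nabla\mathcal V=h.$$
Markov's inequality completes the first part.

Take $f(x)=e^{-\|x^{(i)}\|^2/2}\langle O_i(u,0),x^{(i)}\rangle/(2\sqrt h)$. By the power series of the Gaussian kernel, its norm is $\|u\|/(2\sqrt h)\le1$. Moreover,
$$f(x)=y\cdot e^{(1-\|x^{(i)}\|^2)/2}\cdot\frac{u^\top\bar z}{2\mu}.$$
By (2), the last factor has mean within $4/\gamma$ of 1 and variance at most $(h+1)/(4\gamma\mu^2)\le10^{-4}$. Also, $\Delta\|x^{(i)}\|^2$ has mean $\Delta+O(h)$ and variance $O(hn)$. Hence the middle factor is within $C/\sqrt n$ of 1 in $L^2$, and the claim follows. ∎

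From now on the $R$ samples are processed one at a time, which can only help the algorithm. Let $s_i$ be the total number of uploads of kernel $i$, so that $\sum_is_i\le RM$.

**Lemma 4.** *If all kernels are decoys, every prediction satisfies $\Pr(y\hat y\le0)\ge7/16$.*

*Proof.* Put $\nu^2=h\mu^2=c_0/\bar q$.

**A decoy has a weak signal.** Let $d_j=u_j/r_j^2$, placed in layer $j$. By (2),
$$\mathbb E\bar z=\sum_{0<l<h}\mu(d_l-d_{l+1})-\frac{\mu d_1}{1+\gamma r_1^2}+\frac{\mu d_h}{1+\gamma r_h^2}.$$
Regard each term as a shift of the corresponding link. Since $d_l-d_{l+1}\perp w_l$, their squared Mahalanobis norms sum to at most $8\nu^2$. Linear maps do not increase this norm. So the mean $\bar m$ of the $h$ coordinates along the $u_j/r_j$ satisfies $\bar m^\top\Gamma(r)^{-1}\bar m\le8\nu^2$.

In these coordinates $\Gamma(r)=2I-\sum_la_la_l^\top$. This matrix is at least $(c/\gamma)I$ and is $Ch\sqrt\gamma$-Lipschitz in $r$. After multiplication by $\zeta(\Gamma^\circ)^{-1/2}$, the coordinates therefore have law $\mathcal N(\zeta v,I+H)$, with
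$$\|H\|\le Ch\gamma^{3/2}n^{-1/4}\le\nu,\qquad \|v\|\le4\nu.$$
Let $L$ be the density of this law relative to $\mathcal N(0,I_h)$. Its $\chi^2$-divergence is
$$\det(I-H^2)^{-1/2}e^{v^\top(I-H)^{-1}v}-1\le C\nu^2.$$
Under this law, $\nabla\ln L$ is a Gaussian vector with second moment at most $C\nu^2$.

**The direction of the signal is hidden.** Join these $h$ coordinates to $P^{(i)}$ to form an $h\times(n+1)$ matrix. The remaining coordinates are independent noise. By Haar invariance, $O_i$ can be represented as right multiplication of this matrix by a Haar orthogonal matrix, followed by an independent Haar isometry.

Reveal that isometry and $r$ for every kernel. Block $i$ is then equivalent to an $h\times(n+1)$ matrix $Y$ with density $L(Y\beta_i)$ relative to the standard Gaussian, where the $\beta_i$ are independent uniform unit vectors. They remain independent given the record, because each factor of its likelihood involves at most one of them.

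The score for $\beta_i$ in a unit direction $\beta^\perp\perp\beta_i$ is $(Y\beta^\perp)^\top\nabla\ln L(Y\beta_i)$. Here $Y\beta^\perp$ is standard Gaussian and independent of $Y\beta_i$, so the score has $L^p$ norm at most $C\nu p$. The trace of the Fisher information is thus at most $C\nu^2n$ for an upload and, by (4), at most $C\nu^2b^2$ for a report.

Let $I_i$ be the expected KL divergence of the posterior of $\beta_i$ from its prior. Successive scores are martingale differences. The spherical log-Sobolev inequality and (1) give
$$\sum_iI_i\le C\nu^2\big(RM+NRb^2/n\big)\le C\nu^2Nn.$$
Let $\varrho_i=\|\mathbb E[\beta_i\beta_i^\top\mid\text{record}]\|_{\rm op}\le1$. Under the prior, $\mathbb E\exp(n(x^\top\beta_i)^2/4)\le\sqrt2$ for every unit vector $x$. The variational formula for KL divergence gives $\mathbb E\varrho_i\le C(1+I_i)/n$.

**The label is unpredictable.** Let $L_j$ be the degree-$j$ Hermite component of $L$, and let $\beta,\beta'$ be independent posterior draws of $\beta_i$. Given the record and $\zeta$, the next matrix $Y$ has $\chi^2$-divergence from the standard Gaussian equal to
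$$\sum_{j\ge1}\|L_j\|_{L^2}^2\,\mathbb E(\beta^\top\beta')^j\le C\nu^2\varrho_i.$$
The inequality uses $\|\mathbb E\beta\|^2\le\varrho_i$ for $j=1$, and $\mathbb E(\beta^\top\beta')^2\le\varrho_i$ for $j\ge2$.

The blocks are conditionally independent and $\mathrm{KL}\le\chi^2$. So the conditional mutual information between $\zeta$ and the views in $\mathcal Q$ is at most
$$C\nu^2\,\mathbb E\sum_{i\in\mathcal Q}\varrho_i\le C\min\{q\nu^2,\ \nu^2N/n+\nu^4N\}\le Cc_0,$$
where the last step uses $n\ge\bar q$. For small $c_0$, Pinsker's inequality proves the lemma. ∎

**Lemma 5.** *Let $u\sim\pi(\cdot\mid\mathcal G)$. A tester receives $s$ chain samples. It then obtains $R$ adaptively chosen $b$-bit reports, each on a fresh chain sample. The laws of its observations under $\sigma=+1$ and $\sigma=-1$ are within $1/8$ in total variation.*

The proof is in Appendix B.

*Proof of Theorem 1.* When all kernels are decoys, some $i$ has $\mathbb Es_i\le RM/N$, and hence $\Pr(s_i>s)\le1/16$. Fix a sample index. Consider the event that kernel $i$ has had at most $s$ uploads so far and that $y\hat y\le0$ on this sample. By Lemma 4, it has probability at least $3/8$.

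A tester for the chain of kernel $i$ can decide this event. It generates the labels, the padding, $O_i$ and all other blocks itself. It uses its $s$ samples as the uploads of kernel $i$, which is valid because $\mathcal S$ is chosen before the sample is seen. For every other sample it requests the algorithm's report on kernel $i$. Its last report is the bit $\mathbf 1\{y\hat y\le0\}$.

By Lemma 5, the event still has probability at least $1/4$ when $\sigma_i$ is changed to $+1$. Every prediction then has expected loss at least $\varepsilon/4$, and Lemma 3 gives $\mathcal R\ge R\varepsilon/8$. By averaging, this holds for some fixed hidden vectors and rotations, for which the samples are i.i.d. By (1) and (3),
$$\varepsilon\ge c\,(h^3\bar qn)^{-1/2},\qquad n\le C\lambda RM/N+C\sqrt R\,(b\bar q\lambda)^C.$$
This yields the stated bound.

Finally, multiply all inputs and the kernel bandwidth by a common small factor, and replace any input of norm above 1 by zero. The probability of a replacement tends to zero with the factor, uniformly over instances and algorithms. The algorithm's loss is nonnegative and the comparator's loss is bounded, so (as2) can be enforced while losing at most half of the bound. ∎

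## Appendix B Proof of Lemma 5

Fix a smooth, radial, 1-Lipschitz map $\chi$ with $\chi(w)=w$ for $\|w\|\le3$ and $\|\chi(w)\|\le4$ everywhere. Draw $u$ from the unconditioned prior $\pi$. Generate the reports, but not the $s$ complete samples, with $\chi(w_l)$ in place of $w_l$. This changes each law by at most $\pi(\mathcal G^c)\le h/\sqrt n$. The tester may be assumed to choose its reports deterministically.

For one report, let $\Psi(w)=(\sqrt{\psi_o(w)})_o$, discarding outcomes of probability zero. Here $w=(w_0,\dots,w_h)$ is treated as a list of free vectors, and $\nabla_l$ differentiates in $w_l$.

**Lemma 6.** *There is $\Lambda\le(b\gamma h)^C$ such that every report admits matrix-valued functions $T_l(w)$, $0<l<h$, with $\|T_l\|,\|\nabla T_l\|\le\Lambda$ and*
$$\|\nabla\Psi\|\le\Lambda,\qquad\|\nabla_l\Psi\|\le\Theta_l,\qquad\|\nabla_{l'}\nabla_l\Psi\|\le\Theta_l\quad(l'\ne l).$$
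*Here $\Theta_l=\|T_l(w)w_l\|$ for $0<l<h$, and $\Theta_0=\Theta_h=\Lambda$.*

*Proof.* First use the parameters $(a_l,m_l)_l$ of (2). The joint density $p$ of a chain sample has covariance at least $I/(17\gamma)$, and
$$\nabla_{m_l}p=-\nabla_{z_l}p,\qquad\nabla_{a_l}p=-(\nabla_{z_l}^2p)\,a_l.\tag{5}$$
For a unit tensor $F$, the function $\langle F,\nabla_z^jp\rangle/p$ is a degree-$j$ Gaussian polynomial of $L^2$ norm at most $\sqrt{j!}\,(17\gamma)^{j/2}$. By (4), the tensors $\mathsf M_o^j=\psi_o^{-1}\int\alpha_o\nabla_z^jp$ satisfy
$$\|\mathsf M_o^j\|\le C\big(\gamma\ln(e^2/\psi_o)\big)^{j/2}\qquad(j\le6).$$

By (5), $\nabla_{a_l}\Psi=T_l'a_l$, where component $o$ of $T_l'$ is $-\frac12\sqrt{\psi_o}$ times the $(l,l)$ block of $\mathsf M_o^2$. Likewise, $\nabla_{m_l}\sqrt{\psi_o}$ is $-\frac12\sqrt{\psi_o}$ times a block of $\mathsf M_o^1$.

Differentiate $T_l'$ or $\nabla_{m_l}\Psi$ at most twice using (5). Each block of the result is a sum of boundedly many terms. Up to a constant, each term is $\sqrt{\psi_o}$ times a tensor product of blocks of the $\mathsf M_o^j$, of total order at most 6, with some indices contracted against vectors $a_{l'}$. Differentiating such a vector only removes a contraction. Since $\|a_{l'}\|\le1$, the second bound in (4) shows that all these derivatives have norm at most $Ch^2\gamma^3b^3$.

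The map $w_l\mapsto(a_l,m_l)$ is $C\gamma$-Lipschitz, and $a_l$ is a multiple of $w_l$ by a factor at most $\sqrt\gamma$. For $l\ne l'$, the chain rule involves only first derivatives of these maps. So $T_l$ can be taken to be $C\gamma^3$ times the stack of $T_l'$ and its first derivatives in $(a,m)$. ∎

**Lemma 7.** *Let $G\sim\mathcal N(0,I_n)$ have mutual information at most $I_0$ with a $\sigma$-field $\mathcal F$. Let $F$ be an $\mathcal F$-measurable matrix-valued function with $\|F\|\le B$ and $\|\nabla F\|\le B/\sqrt n$. Then $\mathbb E\|F(G)G\|^2\le CB^2(1+I_0)$.*

*Proof.* Talagrand's inequality gives a standard Gaussian $G'$, independent of $\mathcal F$, with $\mathbb E\|G-G'\|^2\le2I_0$. Put $\bar F=\mathbb E[F(G')\mid\mathcal F]$. The Poincaré inequality and the Lipschitz bound give $\mathbb E\|F(G)-\bar F\|^2\le CB^2(1+I_0)/n$. Now
$$\|F(G)G\|\le\|\bar FG'\|+B\|G-G'\|+\sqrt n\,\|F(G)-\bar F\|+2B(\|G\|-\sqrt n)_+.$$
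Each term has second moment at most $CB^2(1+I_0)$. ∎

**Step 1: the complete samples.** Let $A$ be the $(h+1)s\times hn$ matrix whose rows are the observed vectors $z_l/\sqrt n$, grouped by link. Then $AA^\top$ is block tridiagonal. It is a sum of $h$ Gram matrices, one per layer, each supported on $2s$ rows.

Fix $u\in\mathcal G$. The components of layer $j$ orthogonal to $u_j$ form a standard Gaussian $2s\times(n-1)$ matrix divided by $\sqrt n$. Before this division, its singular values are within $\sqrt{2s}+x$ of $\sqrt{n-1}$ with probability at least $1-2e^{-x^2/2}$ [16]. The components along the $u_j$ have total expected squared norm at most $Chs/n$.

Hence, with probability at least $0.99$, each Gram matrix is within $0.05$ of the identity on its rows in operator norm. Each row occurs in one or two of them. Summing even and odd layers separately shows that the event
$$\mathcal E=\{\operatorname{spec}(AA^\top)\subset[0.9,2.1]\}$$
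has probability at least $0.98$ under either sign.

Suppose $\varphi$ is analytic and bounded by $C$ on the disc $|x-1.5|\le1.2$. On $\mathcal E$, expanding in powers of $AA^\top-1.5I$ shows that block $(l,l')$ of $\varphi(AA^\top)$ has operator norm at most $C2^{-|l-l'|}$. This applies, uniformly in $\gamma$, to
$$\varphi_1(x)=(\gamma^{-1}+x)^{-1},\qquad\varphi_2(x)=\big((1+\gamma x)^{-1/2}-1\big)/x.$$

Write the vector of targets of the rows as $\tau=\tau^{\rm L}+\sigma\tau^{\rm R}$, with the two parts supported on links $0$ and $h$. The prior cancels the normalizing constants $Z_l$. The joint density of $u$ and the samples is therefore the standard Gaussian density of the samples times
$$\exp\big(-n\|u\|^2/2-\gamma\|\sqrt nAu-\tau\|^2/2\big),$$
up to a constant independent of $\sigma$. Integrating out $u$ shows that the log-likelihood ratio of the two signs has absolute value
$$2\,\big|(\tau^{\rm L})^\top\varphi_1(AA^\top)\tau^{\rm R}\big|\le Cs2^{-h}\quad\text{on }\mathcal E.\tag{6}$$

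Given $A$ and $\sigma$, one can write $\sqrt n\,u=A^\top\varphi_1(AA^\top)\tau+Sg$. Here $g=(g_1,\dots,g_h)$ is standard Gaussian and
$$S=(I+\gamma A^\top A)^{-1/2}=I+A^\top\varphi_2(AA^\top)A.$$
Fix $A\in\mathcal E$ from now on. Restricting to the layers of link $l$ gives
$$w_l=w_l^{\rm L}+\sigma w_l^{\rm R}+\frac1{\sqrt n}\sum_jS_{lj}g_j,\tag{7}$$
where $\|w_l^{\rm L}\|\le C2^{-l}$, $\|w_l^{\rm R}\|\le C2^{l-h}$ and $\|S_{lj}\|_{\rm op}\le C2^{-|l-j|}$.

**Step 2: a reference process.** Split the layers into thirds $\mathcal J_1,\mathcal J_2,\mathcal J_3$. For vectors $\xi,\xi'$ indexed by the layers in $\mathcal J_2$, define
$$W_l(\xi,\xi')=\begin{cases}w_l^{\rm L}+n^{-1/2}\big(\sum_{j\in\mathcal J_1}S_{lj}g_j+\sum_{j\in\mathcal J_2}S_{lj}\xi_j\big),&l\le h/2,\\[2pt] \sigma w_l^{\rm R}+n^{-1/2}\big(\sum_{j\in\mathcal J_2}S_{lj}\xi_j'+\sum_{j\in\mathcal J_3}S_{lj}g_j\big),&l>h/2.\end{cases}$$
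The reference process draws $g$ once. It answers report $t$ using the parameters $W(\xi^t,\xi'^t)$, where $\xi^t,\xi'^t$ are fresh independent standard Gaussians.

The law of its answers does not depend on $\sigma$. Indeed, negating $\sigma$, $g_{\mathcal J_3}$ and all $\xi'^t$ negates $(W_l,\tau_l)$ for $l>h/2$, and this leaves (2) unchanged. All expectations below refer to the reference process.

**Step 3: information decays along the chain.** Let $\Psi_t$, $T_{t,l}$ and $\Theta_{t,l}$ belong to the $t$-th report. For $\vartheta\in[0,1]$, put $W^\vartheta=W(\xi,\vartheta\xi+\sqrt{1-\vartheta^2}\,\xi'')$, where $\xi,\xi''$ are fresh independent standard Gaussians. Define the finite numbers
$$e_l=\frac{\sqrt n}{\Lambda}\sup_{t,\vartheta}\big(\mathbb E\,\Theta_{t,l}(W^\vartheta)^2\big)^{1/2}.$$

Let $\Pi$ consist of the answers and all $\xi^t,\xi'^t$. Let $\Phi_j$ be the expected squared norm of the score of $\Pi$ with respect to $g_j$. Successive scores are orthogonal, so $\Phi_j=4\sum_t\mathbb E\|\nabla_{g_j}\Psi_t(W^0)\|^2$. With $\eta=\sqrt R\,\Lambda/n$, Lemma 6 gives
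$$\sqrt{\Phi_j}\le C\eta\sum_l2^{-|l-j|}e_l.\tag{8}$$
The log-Sobolev inequality gives $I(g_j;\Pi\mid g_{-j})\le\Phi_j/2$.

For $0<l<h$, expand $T_{t,l}(W^\vartheta)W_l^\vartheta$ using the definition of $W_l$. Apply Lemma 7 to the term containing $g_j$, with $F=T_{t,l}(W^\vartheta)S_{lj}$ and $B=C\Lambda2^{-|l-j|}$. Here $\mathcal F$ is generated by the earlier answers and all the other Gaussian vectors. The terms containing $\xi_j$ or $\xi_j''$ are handled in the same way, with $I_0=0$. This yields
$$e_l\le C\sqrt n\,2^{-\min(l,h-l)}+C\sum_j2^{-|l-j|}\big(1+\sqrt{\Phi_j}\big).\tag{9}$$
The bound also holds for $l\in\{0,h\}$, where $e_l=\sqrt n$.

Let $\omega_l=1+\sqrt n\,(2/3)^{\min(l,h-l)}$. Since $\omega_j\le(3/2)^{|l-j|}\omega_l$, one has $\sum_j2^{-|l-j|}\omega_j\le C\omega_l$. By (8) and (9), the number $e_*=\max_le_l/\omega_l$ satisfies $e_*\le C+C\eta e_*$. By (1), $\eta$ is small, so $e_*\le C$. For $j\in\mathcal J_2$ the choice of $h$ gives $\omega_j\le2$, and therefore
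$$\sum_l2^{-|l-j|}e_l\le C\qquad(j\in\mathcal J_2).\tag{10}$$

**Step 4: comparing one report.** Condition on $\Psi_t$, $g_{\mathcal J_1}$ and $g_{\mathcal J_3}$. Under the reference process, $g_{\mathcal J_2}$, $\xi^t$ and $\xi'^t$ are still independent standard Gaussians. Hence $\Psi_t(W(g_{\mathcal J_2},g_{\mathcal J_2}))$ and $\Psi_t(W(\xi^t,\xi'^t))$ are conditionally independent, with the laws of $\Psi_t(W^1)$ and $\Psi_t(W^0)$.

By the Poincaré inequality, Lemma 6 and (10), each has expected conditional variance at most $Ch\Lambda^2/n^2$. By Gaussian integration by parts, their conditional means differ by
$$\int_0^1\sum_{j\in\mathcal J_2}\mathbb E_{\xi,\xi''}\operatorname{tr}\big[\nabla_{\xi_j}\nabla_{\xi_j'}(\Psi_t\circ W)\big]\,d\vartheta,$$
where the derivative is evaluated at the arguments defining $W^\vartheta$.

The vectors $\xi$ and $\xi'$ enter different links, so the mixed-derivative bound of Lemma 6 applies. A trace over $n$ coordinates costs a factor $\sqrt n$. Thus the $j$-th trace has norm at most $Cn^{-1/2}\sum_l2^{-|l-j|}\Theta_{t,l}(W^\vartheta)$. By (10), the difference of the conditional means has $L^2$ norm at most $Ch\Lambda/n$.

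Finally, (7) gives $\mathbb E\|w-W(g_{\mathcal J_2},g_{\mathcal J_2})\|^2\le Ch2^{-h/3}$, and $\Psi_t$ is $\Lambda$-Lipschitz. Altogether,
$$\delta:=\sum_t\mathbb E\|\Psi_t(w)-\Psi_t(W(\xi^t,\xi'^t))\|^2\le CR\Lambda^2\big(h^2/n^2+h2^{-h/3}\big).$$
The choice (1) makes $\delta$ as small a constant as needed.

**Step 5: comparing all reports.** Let the true process also draw the $\xi^t,\xi'^t$, without using them. Let $(1+X_t)^2$, with $X_t\ge-1$, be the ratio of the true to the reference probability of the $t$-th answer. Write $\mathbb E_t$ for expectation given everything drawn before that answer. Then $\mathbb E_tX_t=-\frac12\mathbb E_tX_t^2$ and $\mathbb E\sum_tX_t^2=\delta$. Hence $\mathbb E|\sum_tX_t|\le\sqrt\delta+\delta/2$.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the total variation distance between the two processes is
$$\mathbb E\Big(1-\prod_t(1+X_t)^2\Big)_+\le\Pr\Big(\sum_tX_t^2>\tfrac14\Big)+2\,\mathbb E\Big|\sum_tX_t\Big|+2\delta\le2\sqrt\delta+7\delta.$$
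This holds for both signs, and the reference answers have the same law under both. Adding (6), the probability of $\mathcal E^c$ and the initial errors $h/\sqrt n$ gives a total distance below $1/8$. ∎

## Appendix C Proof of Theorem 2

Condition on the data, and fix a kernel $i$ and a function $f$ with $\|f\|_{\mathbb H_i}\le1$. Let $\rho$ follow the spectral law of $\kappa_i$. Then $f(x)=\mathbb E_\rho\,\phi(\rho)^\top(\sin\rho^\top x,\cos\rho^\top x)$ for some $\phi$ with $\mathbb E\|\phi\|^2\le1$.

Draw $D$ frequencies $\rho_j$ and let $z_i(x)=D^{-1/2}(\sin\rho_j^\top x,\cos\rho_j^\top x)_{j\le D}$. The vector $\theta^*=D^{-1/2}(\phi(\rho_j))_{j\le D}$ satisfies
$$\mathbb E\|\theta^*\|^2\le1,\qquad\mathbb E|\theta^{*\top}z_i(x)-f(x)|\le D^{-1/2}.$$

Let $[v]$ denote $v$ clipped to $[-1,1]$. As in [17], use the surrogate loss $\mathcal L([v],y)+|v-[v]|$. It is convex and 1-Lipschitz, it bounds $\mathcal L([v],y)$ from above, and it equals $\mathcal L$ on $[-1,1]$. Kernel $i$ predicts $[\theta_{i,t}^\top z_i(x)]$.

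Starting from zero, the server sets $\theta_{i,t+1}=\theta_{i,t}-\eta\sum_k\hat g_{ik,t}$. The $\hat g_{ik,t}$ are conditionally independent unbiased estimates of the surrogate gradients, with second moments at most $V$. Then $\mathbb E\|\sum_k\hat g_{ik,t}\|^2\le K^2+KV$. Take $\eta=(T(K^2+KV))^{-1/2}$. Telescoping $\|\theta_{i,t}-\theta^*\|^2$ bounds the expected regret of kernel $i$ against $f$ by
$$K\sqrt T+\sqrt{RV}+R/\sqrt D.\tag{11}$$

Two estimators are available.

- **From uploads.** As in [4], choose $\mathcal S$ uniformly and scale the gradients by $N/M$. Then $V=N/M$, and $D=R$ makes (11) at most $2K\sqrt T+\sqrt{NR/M}$.
- **From reports.** Choose a coordinate $J\in[2D]$ uniformly with shared randomness. Report a random sign whose mean is $\sqrt D$ times coordinate $J$ of the gradient. The estimate is $2\sqrt D$ times this sign in coordinate $J$, and zero elsewhere. Then $V=4D$, and $D=\lceil\sqrt R\rceil$ makes (11) at most $K\sqrt T+CR^{3/4}$.

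Use the better of the two. The remaining report bit is a random sign with mean $\mathcal L([\theta_{i,t}^\top z_i(x)],y)-\mathcal L(0,y)\in[-1,1]$. Each client runs exponential weights on its own signs and draws one kernel from these weights. This adds at most $\sqrt{2T\ln N}$ to its expected regret against any fixed kernel [18], which proves the upper bound.

For the lower bound, give all clients the input $0$ and a common uniform label $y_t\in\{\pm1\}$ at time $t$. Every prediction has expected absolute loss at least 1. The better of the functions $\pm\kappa_1(0,\cdot)$ has total loss $K(T-|\sum_ty_t|)$, so $\mathcal R\ge cK\sqrt T$. Together with Theorem 1, this proves the minimax claim. ∎
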